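# Uniqueness of Belief Propagation by Counting Satisfied Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy Belief Propagation (LBP) can have several fixed points when interactions are strong. Watanabe (2011) determined the signed graphs on which this never happens, the signs recording whether each interaction is attractive or repulsive. That proof uses the Bethe free energy, the graph zeta function, an index formula and a case analysis of signed minors. We give a short, self-contained proof of the full theorem, including the explicit list of graphs. We show that uniqueness and membership in the list are each equivalent to one inequality: no spin configuration satisfies more edges than the graph has vertices. The only analytic tools are the mean value theorem and Brouwer's fixed point theorem.

## 1 Introduction

Belief propagation [1] computes the marginals of a graphical model on a tree by passing messages along the edges. On a graph with cycles the same updates define Loopy Belief Propagation (LBP), whose fixed points give approximate marginals. Different fixed points can give different answers, so it is important to know when there is only one.

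Uniqueness holds on graphs with at most one cycle [2], and on all graphs when the interactions are weak [3, 4, 5, 6]. Watanabe and Fukumizu [7] found that, on graphs with two independent cycles, the signs of the interactions can force uniqueness at every strength. Watanabe [8] then classified all signed graphs with this property.

In this paper we reprove that classification by counting satisfied edges. The difference of two fixed points, after a suitable flip of spins, exhibits a subgraph of attractive edges with more edges than vertices. Conversely, strong interactions on such a subgraph create three fixed points. Finally, if no flip of spins produces such a subgraph, then every positive cycle of the reduced graph is Hamiltonian, and the list follows by looking at two chords of one such cycle.

Section 2 sets up the fixed point equation. Section 3 reviews earlier work and states the theorem, and Section 4 contains the entire proof. Section 5 records two by-products.

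## 2 Loopy Belief Propagation and gauge transformations

Let $G=(V,E)$ be a finite connected graph, with loops and parallel edges allowed. A loop, or a pair of parallel edges, counts as a cycle. The binary pairwise model on $G$ is

$$p(\boldsymbol x)\propto\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_{i\in V}h_ix_i\Big),\qquad x_i\in\{\pm1\},\tag{1}$$

with real interactions $J_{ij}\neq0$ and real fields $h_i$. The map $s(ij)=\operatorname{sgn}J_{ij}$ makes $G$ a *signed graph* $(G,s)$.

### 2.1 The update map

Each edge, including each loop, gives two mutually inverse directed edges $e,\bar e$, which inherit its interaction and sign. Write $\vec E$ for the set of directed edges, and $o(e)$, $t(e)$ for the origin and terminus of $e$. The degree of a vertex is the number of directed edges ending there. If $t(e')=o(e)$ and $e'\neq\bar e$, we write $e'\rightharpoonup e$ and call $e'$ a *predecessor* of $e$, and $e$ a *successor* of $e'$.

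LBP updates positive messages, defined up to scale, by

$$\mu_e^{\rm new}(x')\propto\sum_{x=\pm1}\exp(J_exx'+h_{o(e)}x)\prod_{e'\rightharpoonup e}\mu_{e'}(x).$$

In the coordinates $\mu_e(x)\propto\exp(\eta_ex)$, this is the map $T:\mathbb R^{\vec E}\to\mathbb R^{\vec E}$ given by

$$T(\eta)_e=f_{J_e}\Big(h_{o(e)}+\sum_{e'\rightharpoonup e}\eta_{e'}\Big),\qquad f_J(z)=\operatorname{artanh}(\tanh J\,\tanh z).\tag{2}$$

The function $f_J(z)$ is odd in each of $J$ and $z$, and

$$|f_J(z)|\le|J|,\qquad \lim_{J\to+\infty}f_J(z)=z,\qquad f_J'(z)=\tanh J\cdot\frac{1-\tanh^2z}{1-\tanh^2J\,\tanh^2z}.\tag{3}$$

In particular $f_J'$ has the sign of $J$, and $|f_J'|\le\tanh|J|<1$.

Brouwer's theorem says that a continuous map from a nonempty compact box to itself has a fixed point. Applied to $\prod_e[-|J_e|,|J_e|]$, it shows that $T$ always has a fixed point.

### 2.2 Gauge transformations and satisfied edges

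A *configuration* is a map $g:V\to\{\pm1\}$. Its *gauge transformation* is

$$J_{ij}\mapsto g(i)g(j)J_{ij},\qquad s(ij)\mapsto g(i)g(j)s(ij),\qquad h_i\mapsto g(i)h_i,\qquad \eta_e\mapsto g(t(e))\eta_e.$$

Since $f_J(z)$ is odd in both variables, this gives a bijection between the fixed points of the two models. Signed graphs related in this way are *gauge equivalent*.

A cycle is *positive* if the product of its signs is $+1$. This product is gauge invariant. A positive cycle can be made all plus: choose $g$ along the cycle so that all edges but one become plus, and the remaining edge is then plus as well.

We say that $g$ *satisfies* the edge $ij$ if $g(i)g(j)s(ij)=+1$, that is, if the edge is plus after the transformation. Define the gauge invariant number

$$\kappa(G,s)=\max_g\#\{\text{edges satisfied by }g\}-|V|.\tag{4}$$

The maximum in (4) equals $|E|$ minus the frustration index of Harary [9].

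## 3 Signed graphs with a single fixed point

### 3.1 Existing conditions and proofs

Let $\mathcal M$ be the matrix with $\mathcal M_{e,e'}=1$ if $e'\rightharpoonup e$ and $0$ otherwise. Let $\mathcal J$ be the diagonal matrix with entries $\tanh|J_e|$, and let $\rho$ denote spectral radius. A representative condition on strengths is that of Mooij and Kappen [6]: LBP converges to a unique fixed point whenever $\rho(\mathcal J\mathcal M)<1$. The coordinates (2) and the bound on $f_J'$ are standard in that line of work.

The only earlier proof of the classification by signs that we know is the original one [8]. It takes three results from [7]: a formula relating the Hessian of the Bethe free energy to the graph zeta function, an index sum theorem, and a multivariate Ihara formula. It classifies the reduced graphs by cases on their cycle rank, and then verifies positivity of the zeta function for each resulting family. Part of this work is in supplementary material. We use none of these steps. Our inequality $\kappa\le0$ is a counting form of the condition in [8, Lemma 2] that excludes a vertex with two plus loops as a signed minor.

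The closest precedent for our comparison of two fixed points is [10, Lemma 4.1 and Proposition 4.2]. There, for attractive models, the Bethe Hessian and the Ihara formula are used to show that each sign domain of the difference contains two independent cycles.

Several other ideas are borrowed. Flipping signs to make a vector nonnegative is standard in the spectral theory of signed graphs [11]. Deducing positive feedback from two steady states is familiar from regulatory networks [12, 13]. Lemma 1 below uses the greedy rule for large cuts [14]. Lemma 3 is an elementary version of the known fact that $\rho(\mathcal M)>1$ exactly when $G$ has at least two independent cycles (cf. [15]).

### 3.2 Statement of the theorem

**Definition 1** ([8]). The following operations on a signed graph are called *w-reductions*.

- **(w1)** Remove a loopless vertex $j$ of degree two, and replace its edges $ij,jk$ by one edge $ik$ of sign $s(ij)s(jk)$. If $i=k$, the new edge is a loop.
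- **(w2)** Delete a minus loop.
- **(w3)** Contract a bridge of either sign.

A signed graph that admits none of them is *w-reduced*. Each operation lowers the number of edges, so repeating them ends at a w-reduced graph, a *complete w-reduction*.

The wording of (w1) in [8] has $i\ne k$. The examples there reduce cycles to loops, however, and so use the case $i=k$ too. This case is needed for the theorem to hold (see Ex. 3).

Let $B_n$ be one vertex with $n$ loops, $P_n$ two vertices joined by $n$ edges, and $(K_4,s_-)$ the complete graph on four vertices with all signs minus. For $n\ge2$, let $D_n$ be the cycle of length $n$ with each edge replaced by a parallel pair, one plus and one minus.

**Theorem 1.** *Let $(G,s)$ be a connected signed graph, and fix any complete w-reduction of it. These three statements are equivalent.*

1. *For all interactions with signs $s$ and all fields, LBP has exactly one fixed point.*
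2. *The complete w-reduction is* (i) *$B_0$,* (ii) *$(B_1,+)$,* (iii) *$(P_3,+,-,-)$ or $(P_3,+,+,-)$,* (iv) *gauge equivalent to $(K_4,s_-)$, or* (v) *$D_n$ or a w-reduced subgraph of $D_n$, for some $n\ge2$.*
3. *No configuration satisfies more than $|V|$ edges; that is, $\kappa(G,s)\le0$.*

The equivalence of 1 and 2 is Watanabe's theorem [8, Theorem 3].

### 3.3 Examples

(Ex. 1) If $G$ has at most one cycle, then $|E|\le|V|$ and condition 3 holds for all signs.

(Ex. 2) If $|E|=|V|+1$, condition 3 says that no gauge transformation makes every edge plus. This recovers [7, Corollary 4].

(Ex. 3) Three all-minus triangles sharing one vertex have seven vertices, and at most six edges can be satisfied. So the fixed point is unique, and the complete w-reduction is $B_0$. If (w1) excluded $i=k$, the reduction would stop at a graph with a vertex of degree six, which is not in the list.

## 4 Proofs: conditions in terms of satisfied edges

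### 4.1 Combinatorial results

**Lemma 1.** *If $K$ is a subgraph of $(G,s)$ with at least one vertex and with only plus edges, then*

$$\kappa(G,s)\ge|E(K)|-|V(K)|.$$

*The inequality is strict if $(G,s)$ is w-reduced and $V(K)\ne V$.*

*Proof.* Put $g=1$ on $V(K)$, which satisfies all edges of $K$. Add the other vertices one at a time, each adjacent to an earlier vertex. Give each new vertex a value that satisfies at least half of its edges to earlier vertices, and hence at least one. This proves the inequality.

Now let $(G,s)$ be w-reduced, and consider the last vertex added. If it has a loop, the loop is plus by (w2) and is one more satisfied edge. Otherwise its degree is at least three by (w1) and (w3). All its edges go to earlier vertices, so at least two of them are satisfied. $\square$

**Lemma 2.**

1. *A w-reduction does not change $\kappa$.*
2. *A w-reduced signed graph has $\kappa\le0$ if and only if it is of one of the types* (i)–(v).

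*Proof of 1.* A minus loop is never satisfied, which settles (w2). Operations (w1) and (w3) remove one vertex, so we must show that they lower the maximum in (4) by one.

For (w1), fix $g$ away from $j$. The best value of $g(j)$ satisfies both old edges if $g$ satisfies the new edge, and exactly one of them otherwise.

For (w3), take an optimal configuration on each side of the bridge, satisfying $m_1$ and $m_2$ edges. Negating one of them keeps it optimal. We can therefore arrange that the bridge is satisfied, or alternatively that its two ends agree. So the maximum is $m_1+m_2+1$ before the contraction and $m_1+m_2$ after it. $\square$

*Proof of 2.* Types (i) and (ii) clearly have $\kappa\le0$. In $(K_4,s_-)$ the satisfied edges form a cut, so there are at most four. In $D_n$ exactly one edge of each pair is satisfied, so the satisfied edges form a cycle. In any subgraph of $D_n$ they are therefore no more numerous than the vertices. This covers (v), and also (iii), whose members are subgraphs of $D_2$.

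Conversely, let $(G,s)$ be w-reduced with $\kappa\le0$, and put $n=|V|$. We may change the gauge freely, because the list is closed under gauge equivalence: on $D_n$ a gauge transformation only exchanges the signs within some pairs.

If $n=1$, all edges are plus loops and there is at most one, giving (i) or (ii). Let $n\ge2$. Making a positive cycle all plus and applying the strict form of Lemma 1, we obtain:

$$\text{every positive cycle passes through all vertices.}\tag{5}$$

Together with (w2), this shows that there are no loops. The strict form of Lemma 1 with $K$ a single vertex gives $\kappa>-1$, so $\kappa=0$. Choose a gauge with exactly $n$ plus edges. These edges contain a cycle $C$. By (5), $C$ has length $n$, so all other edges are minus. Call them *chords*.

If $n=2$, a nonconstant configuration satisfies every chord. There are thus at most two chords, and $(G,s)$ is a subgraph of $D_2$.

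Let $n\ge3$. By (w1) every vertex meets a chord, so there are at least two chords.

*Case 1: two chords cross.* That is, there are chords $ac$ and $bd$ with $a,b,c,d$ distinct and in this order on $C$. These vertices cut $C$ into four arcs. The two chords form a positive cycle with either pair of opposite arcs. By (5) no arc has an inner vertex, so $n=4$. Flipping $a$ and $c$ turns $C$ and the two chords into $(K_4,s_-)$.

Each of the three splittings of $V$ into two pairs gives a configuration satisfying four of these six edges. Any two vertices are together in one splitting and apart in another. Hence a seventh edge, of either sign, would give a configuration satisfying five edges, contrary to $\kappa=0$. So the graph is of type (iv).

*Case 2: no two chords cross.* Given two chords, there are then two edge-disjoint arcs of $C$, one joining the ends of each chord. Replacing these arcs by the chords gives a positive cycle, so by (5) both arcs are single edges. Thus each chord is parallel to an edge of $C$, which is unique since $n\ge3$, and different chords are parallel to different edges. So $(G,s)$ is a subgraph of $D_n$. $\square$

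Call a nonzero vector $w\in[0,\infty)^{\vec E}$ *expanding* if it vanishes on minus edges and

$$w_e<\sum_{e'\rightharpoonup e}w_{e'}\qquad\text{whenever }w_e>0.\tag{6}$$

**Lemma 3.**

1. *If $(G,s)$ has an expanding vector, then $\kappa(G,s)>0$.*
2. *If $\kappa(G,s)>0$, then after a gauge transformation there is an expanding vector whose support is closed under $e\mapsto\bar e$.*

*Proof of 1.* Take an expanding vector $w$ with minimal support $A$, and let $K$ be the subgraph formed by the underlying edges of $A$. By (6), each $e\in A$ has a predecessor in $A$. It also has a successor in $A$, since otherwise resetting $w_e$ to zero would leave an expanding vector with smaller support.

Every vertex of $K$ is therefore the origin of some $e\in A$. Both $\bar e$ and the predecessors of $e$ in $A$ end at that vertex, so its degree in $K$ is at least two. If $w_e$ is maximal, (6) requires at least two predecessors in $A$, so $o(e)$ has degree at least three. Hence $|E(K)|>|V(K)|$, and Lemma 1 applies. $\square$

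*Proof of 2.* Choose a gauge with more than $|V|$ plus edges. Let $K$ be a minimal subgraph that has only plus edges and has more edges than vertices. Then $K$ is connected, all its degrees are at least two, and some degree is at least three.

The vertices of degree at least three cut $K$ into paths, possibly closed, whose inner vertices have degree two. Traverse each path in each of its two directions, and give the $k$-th directed edge the weight $1+1/k$. Put $w=0$ outside $K$.

For $k\ge2$, the preceding edge of the path has larger weight. For $k=1$, the weight is $2$, and there are at least two predecessors of weight greater than $1$. So (6) holds. $\square$

### 4.2 Proof of Theorem 1

Lemma 2 gives $2\Leftrightarrow3$.

*Proof of $3\Rightarrow1$.* A fixed point exists by Section 2.1. Suppose that $\eta\ne\eta'$ are two fixed points, and put

$$\delta=\eta-\eta',\qquad y_i=\sum_{t(e)=i}\delta_e.$$

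By (2), (3) and the mean value theorem, there are numbers $\lambda_e$ with $|\lambda_e|\le\tanh|J_e|$ such that

$$\delta_e=\lambda_e\sum_{e'\rightharpoonup e}\delta_{e'}=\lambda_e\,(y_{o(e)}-\delta_{\bar e}),\qquad 0\le s(e)\lambda_e<1.\tag{7}$$

A gauge transformation multiplies $\delta_e$ by $g(t(e))$, $y_i$ by $g(i)$, and both $\lambda_e$ and $s(e)$ by $g(o(e))g(t(e))$. It preserves (7), so we may assume that $y_i\ge0$ for all $i$. We claim that $w_e=\max(\delta_e,0)$ is then an expanding vector.

First, $w\neq0$. Otherwise all $\delta_e\le0$, and $y\ge0$ would force $\delta=0$.

Second, substituting the equation (7) for $\bar e$ into the one for $e$ gives

$$(1-\lambda_e\lambda_{\bar e})\,\delta_e=\lambda_e\,y_{o(e)}-\lambda_e\lambda_{\bar e}\,y_{t(e)}.$$

On a minus edge we have $\lambda_e\le0$ and $0\le\lambda_e\lambda_{\bar e}<1$. Hence $\delta_e\le0$ and $w_e=0$.

Third, if $w_e>0$, then $e$ is plus and $0<\lambda_e<1$, so

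$$w_e<\frac{w_e}{\lambda_e}=\sum_{e'\rightharpoonup e}\delta_{e'}\le\sum_{e'\rightharpoonup e}w_{e'}.\tag{8}$$

This proves the claim. Lemma 3 now gives $\kappa>0$, contradicting condition 3. $\square$

*Proof of $1\Rightarrow3$.* Suppose that $\kappa>0$. Condition 1 is gauge invariant, so by Lemma 3 we may assume that there is an expanding vector $w$ whose support $A$ is closed under inversion. By (6), choose $\varepsilon>0$ so small that

$$z_e:=\sum_{e'\rightharpoonup e}(w_{e'}-\varepsilon)>w_e\qquad\text{for all }e\in A.$$

By (3), choose $L>0$ so large that $f_L(z_e)\ge w_e$ for all $e\in A$. In particular $L\ge w_e$. Set $h=0$, $J_e=L$ for $e\in A$, and $J_e=s(e)\varepsilon$ for $e\notin A$. These interactions satisfy $J_e=J_{\bar e}$ and have signs $s$. Consider the nonempty box

$$\Omega=\prod_{e\in A}[w_e,L]\times\prod_{e\notin A}[-\varepsilon,\varepsilon].$$

If $\eta\in\Omega$, then $\eta_{e'}\ge w_{e'}-\varepsilon$ for every $e'$. Since $f_L$ is increasing, $T(\eta)_e\ge f_L(z_e)\ge w_e$ for $e\in A$. Together with $|T(\eta)_e|\le|J_e|$, this shows that $T(\Omega)\subseteq\Omega$.

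Brouwer's theorem gives a fixed point $\eta\in\Omega$, which is nonzero. Since $h=0$, the vectors $0$ and $-\eta$ are fixed points too. So condition 1 fails. $\square$

## 5 Concluding remarks

We have derived Watanabe's classification directly from the message equations, by way of the inequality $\kappa\le0$. The proof of $3\Rightarrow1$ has two further consequences.

First, the positivity of the zeta function established in [8] follows from it. The argument shows that, when $\kappa\le0$, the linear system (7) has no nonzero solution for any $\lambda$ with $0\le s(e)\lambda_e<1$. Hence $\det(I-\operatorname{diag}(\lambda)\mathcal M)$, the reciprocal of the zeta function, does not vanish on this convex set. It equals $1$ at $\lambda=0$, so it is positive throughout.

Second, the argument gives a condition that uses both signs and strengths, a direction suggested in [8]. For a configuration $g$, obtain $\mathcal J^g$ from $\mathcal J$ by setting to zero the entries of the edges that $g$ does not satisfy. On any signed graph, the fixed point is unique provided that

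$$\rho(\mathcal J^g\mathcal M)<1\qquad\text{for every }g.\tag{9}$$

Indeed, by (8), two fixed points yield a configuration $g$ and a nonzero $w\ge0$ with $w\le\mathcal J^g\mathcal Mw$. Iterating gives $w\le(\mathcal J^g\mathcal M)^kw\to0$, a contradiction. Since $0\le\mathcal J^g\le\mathcal J$ entrywise, (9) holds whenever the condition of Mooij and Kappen does. Their condition also guarantees convergence of the iteration, which we do not claim under (9).

## References

[1] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[2] Y. Weiss. Correctness of local probability propagation in graphical models with loops. *Neural Computation*, 12(1):1–41, 2000.

[3] S. Tatikonda and M. I. Jordan. Loopy belief propagation and Gibbs measures. *Uncertainty in AI*, 18:493–500, 2002.

[4] T. Heskes. On the uniqueness of loopy belief propagation fixed points. *Neural Computation*, 16(11):2379–2413, 2004.

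[5] A. T. Ihler, J. W. Fisher, and A. S. Willsky. Loopy belief propagation: Convergence and effects of message errors. *Journal of Machine Learning Research*, 6:905–936, 2005.

[6] J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Transactions on Information Theory*, 53(12):4422–4437, 2007.

[7] Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *Adv. in Neural Information Processing Systems*, 22:2017–2025, 2009. arXiv:1002.3307.

[8] Y. Watanabe. Uniqueness of belief propagation on signed graphs. *Adv. in Neural Information Processing Systems*, 24, 2011.

[9] F. Harary. On the measurement of structural balance. *Behavioral Science*, 4:316–323, 1959.

[10] Y. Watanabe. Binary belief propagation fixed points: Finiteness, rigidity, and topological complexity. arXiv:2611.11713, 2026.

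[11] F. M. Atay and B. Hua. On the symmetry of the Laplacian spectra of signed graphs. arXiv:1411.6113, 2014.

[12] C. Soulé. Graphic requirements for multistationarity. *ComPlexUs*, 1:123–133, 2003.

[13] J. Aracena. Maximum number of fixed points in regulatory Boolean networks. *Bulletin of Mathematical Biology*, 70:1398–1409, 2008.

[14] S. Sahni and T. Gonzalez. P-complete approximation problems. *Journal of the ACM*, 23(3):555–565, 1976.

[15] M. Kotani and T. Sunada. Zeta functions of finite graphs. *J. Math. Sci. Univ. Tokyo*, 7(1):7–25, 2000.
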